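# GENERATING PRESCRIBED MOMENTS WITH GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph Neural Networks (GNNs) with random node input reveal the structure of a graph through the moments of their output. We study the inverse problem: given a moment tensor that is determined locally by the graph, can a GNN turn white noise into a signal that has this moment? For odd orders the answer is always yes, and the triangle tensor needs a single layer. For covariances the answer is no. There is a local covariance, arbitrarily close to the identity on every graph of maximum degree three, that no GNN of fixed depth generates. We give an exact formula for the best achievable error, and show that the existence of such covariances is equivalent to the failure of the Aldous–Lyons conjecture. On a minor-closed family of bounded degree, GNNs generate all uniformly positive local covariances if and only if the family excludes a forest. In our counterexamples, Θ(log N) layers are necessary and sufficient on graphs with N nodes.

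## 1 INTRODUCTION

Random node inputs are a standard way to increase the power of message-passing GNNs (Abboud et al., 2021; Sato et al., 2021). Kanatsoulis & Ribeiro (2024) treat the output of such a network as a random graph signal and use its moments as equivariant features that count substructures.

One step in their analysis runs in the opposite direction. To count 4-node cliques and 8-node cycles, they compute the tensor $T$ that lists the triangles of the graph. They then take a random vector $x_t$ with $\mathbb E[x_t]=0$ and $\mathbb E[x_t\circ x_t\circ x_t]=T$ as a new input (their Equation 16). They do not say how $x_t$ is produced, or whether message passing can produce it. This leads to the following question.

**Problem Definition 1.1** *Suppose that a local rule assigns a valid moment tensor to every graph. Is there a message-passing GNN with white-noise input whose output has this moment on every graph?*

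One expects a positive answer, especially for covariances. Locality and positive semidefiniteness are the two obvious necessary conditions, and for stationary time series the Fejér–Riesz theorem says that they suffice. We show that on graphs the third moment is unrestricted, whereas the covariance must satisfy one more condition, which positivity on all finite graphs does not imply. Our contributions are:

(C1) We generate $x_t$ with one message-passing layer, and prove that every symmetric local tensor of odd order $k\geq3$ is a GNN moment.

(C2) We characterize the covariances of GNNs, up to an arbitrarily small multiple of the identity, and determine the exact approximation error for all others.

(C3) We prove that some uniformly positive local covariances cannot be generated, and determine the minor-closed families on which this happens.

(C4) We show that these counterexamples require Θ(log N) layers.

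**Related work:** Three lines of work are close to ours. The first studies what GNNs with random input can compute about a graph (Kanatsoulis et al., 2025; Nerem et al., 2026; Peltonen et al., 2026). The last of these observes that the input law assumed by Kanatsoulis & Ribeiro (2024) does not exist. We do not use that law.

The second concerns random fields obtained from independent noise. Marques et al. (2017) study filtered white noise on a given graph. Backhausz & Virág (2017) describe the covariances attainable with unbounded radius on a given transitive graph. Holroyd & Liggett (2016) construct finitely dependent colorings that no bounded-radius rule produces. Feng et al. (2017) prove logarithmic lower bounds for local sampling, using correlations between distant nodes. Our lower bound uses only second moments, and holds for a Gaussian field in which non-adjacent nodes are independent.

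The third concerns sums of squares. Versions of the Fejér–Riesz theorem hold for strictly positive kernels on lattices (Dritschel, 2004) and for elements that are positive in all representations of a free group (McCullough, 2001). Klep & Schweighofer (2008) and Ozawa (2013) recast Connes' embedding problem in these terms, and our Theorem 4.3 is a graph analogue of that idea. We use the disproof of the Aldous–Lyons conjecture (Bowen et al., 2024; 2025) as a black box.

## 2 MESSAGE-PASSING GNNS AND LOCAL MOMENTS

Let $\mathcal F$ be a family of finite simple graphs with degrees at most $\Delta$, closed under isomorphisms and induced subgraphs. Nodes may carry features from a fixed finite alphabet, although our counterexamples use none. We write $S$ for the adjacency matrix and $B_r(v)$ for the induced ball of radius $r$ around $v$. It has at most $b_r=(\Delta+1)^r$ nodes.

A GNN with $L$ layers computes

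$$x_v^{(l)}=g^{(l-1)}\Big(x_v^{(l-1)},\,f^{(l-1)}\big(\{x_u^{(l-1)}:u\in\mathcal N(v)\}\big)\Big),\qquad z_v=x_v^{(L)}\in\mathbb R. \tag{1}$$

The input $x_v^{(0)}$ consists of the feature of $v$ and a random vector. These vectors are i.i.d., with any law that does not depend on the graph. The functions $f^{(l)}$, which act on multisets, and $g^{(l)}$ are arbitrary measurable maps.

The output $z_v$ is an isomorphism-invariant function of $B_L(v)$ and its inputs. Our lower bounds use only this property, so they also cover layers that take node-wise expectations. They do not cover global pooling. Conversely, one continuous input coordinate gives almost surely distinct identifiers. With these, $R+1$ layers can collect $B_R(v)$ and its inputs and evaluate any invariant function of them (Loukas, 2020; Sato et al., 2021).

**Definition 2.1** *A local tensor of range $r$ assigns a number $A(v_1,\dots,v_k)$ to every $k$-tuple of nodes of every graph in $\mathcal F$. The number vanishes unless all $v_i$ lie in $B_r(v_1)$, and depends only on the isomorphism type of $(B_r(v_1),v_1,\dots,v_k)$. A kernel is a symmetric local tensor of order two. It is generable if a single GNN has it as output covariance on every graph in $\mathcal F$.*

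For a kernel $C$ we set

$$\lambda(C)=\inf_{G\in\mathcal F}\lambda_{\min}(C_G),\qquad \|C\|=\max_{G\in\mathcal F}\,\max_u\sum_v|C_G(u,v)|,$$

and call $C$ *uniformly positive* if $\lambda(C)>0$.

A possibly infinite graph is *locally in $\mathcal F$* if all its finite induced subgraphs belong to $\mathcal F$. Local tensors, and identities between them, extend to such graphs by evaluation on large balls.

## 3 GENERATING ODD-ORDER MOMENTS

We begin with the triangle tensor $T(i,j,k)=S_{ij}S_{jk}S_{ki}$. Let $a,b,c$ be independent standard Gaussian node signals, and put

$$p=a\odot Sb,\qquad q=b\odot Sc,\qquad w=c\odot Sa,$$

where $\odot$ is the elementwise product. As in Hutchinson's estimator, $\mathbb E[a_i(Sa)_k]=S_{ki}$, and likewise for $b$ and $c$. Hence $\mathbb E[p_iq_jw_k]=T(i,j,k)$.

A product of three entries of $p,q,w$ has even degree in each of $a,b,c$ only when it uses each of $p,q,w$ once. Thus six of the 27 terms in the third moment of $p+q+w$ equal $T$, and the rest vanish. This proves the following.

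**Theorem 3.1 (Triangle noise)** *On every graph, with no bound on the degrees,*

$$x_t=6^{-1/3}\,(a\odot Sb+b\odot Sc+c\odot Sa)$$

*satisfies $\mathbb E[x_t]=0$ and $\mathbb E[x_t\circ x_t\circ x_t]=T$.*

Since $4xy=(x+y)^2-(x-y)^2$, this is one layer of six graph filters with square activation and a linear readout. The triangles never have to be listed. The next theorem, proved in Appendix B, shows that the conclusion is not special to triangles.

**Theorem 3.2 (Odd moments)** *Let $A$ be a symmetric local tensor of odd order $k\ge3$, let $C$ be generable, and let $\varepsilon>0$. There is a GNN whose output has mean zero, covariance $C+\varepsilon I$, and $k$-th moment tensor $A$ on every graph in $\mathcal F$.*

## 4 GENERATING SECOND-ORDER MOMENTS

The proofs for this section are in Appendices C, D, E and G.

### 4.1 AN EXACT CRITERION

A random connected rooted graph $(G,o)$, possibly with values on its nodes, is *unimodular* (Aldous & Lyons, 2007) if it satisfies the mass-transport principle

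$$\mathbb E\sum_v h(G,o,v)=\mathbb E\sum_v h(G,v,o) \tag{2}$$

for every nonnegative, measurable, isomorphism-invariant $h$. A *unimodular signal* is a unimodular $(G,o,\xi)$ in which $G$ is locally in $\mathcal F$ and $\xi$ is a real node signal with $\mathbb E[\xi_o^2]=1$. Define

$$\lambda^*(C)=\inf\ \mathbb E\big[\xi_o\,(C\xi)_o\big], \tag{3}$$

with the infimum over all unimodular signals. A finite graph with a normalized eigenvector and a uniform root gives such a signal, so $\lambda^*(C)\le\lambda(C)$.

**Theorem 4.1 (Covariances)** *Let $C$ be a kernel.*

*(a) The kernel $C-tI$ is generable for every $t<\lambda^*(C)$, by a GNN with Gaussian output. It is not generable for any $t>\lambda^*(C)$.*

*(b) The infimum of $\|\widehat C-C\|$ over all generable $\widehat C$ equals $\max\{0,-\lambda^*(C)\}$.*

### 4.2 GRAPH FILTERS

For polynomials in the adjacency matrix, the criterion is explicit.

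**Proposition 4.2 (Filters)** *Let $\Delta\ge3$, and let $\mathcal F$ contain all featureless forests with degrees at most $\Delta$. For a real polynomial $p$, the kernel $p(S)$ is generable if and only if $p\ge0$ on $[-\Delta,\Delta]$.*

The eigenvalues of these forests are bounded by $2\sqrt{\Delta-1}$ in absolute value. On forests, $I+\rho S$ is therefore uniformly positive for $|\rho|<1/(2\sqrt{\Delta-1})$, but generable only for $|\rho|\le1/\Delta$.

### 4.3 COVARIANCES THAT ARE VALID ON EVERY GRAPH

The forest example has a simple explanation. The same GNN could be run on regular bipartite graphs of large girth, where $I+\rho S$ is not a covariance if $|\rho|>1/\Delta$. It remains to ask whether positivity on *all* finite graphs is enough.

Call a unimodular random graph *approximable by $\mathcal F$* if, for every $r$, the law of $B_r(o)$ lies in the closed convex hull of the $r$-ball frequencies of graphs in $\mathcal F$. For a featureless family, let $\mathcal F[\Sigma]$ consist of its graphs with arbitrary features from $\Sigma$.

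**Theorem 4.3 (Equivalence)** *For a featureless family $\mathcal F$, the following are equivalent.*

*(i) For every finite $\Sigma$, every uniformly positive kernel on $\mathcal F[\Sigma]$ is generable.*

*(ii) For every finite $\Sigma$, every unimodular random graph locally in $\mathcal F[\Sigma]$ is approximable by $\mathcal F[\Sigma]$.*

For the family of all graphs with degrees at most $\Delta$, statement (ii) is the bounded-degree Aldous–Lyons conjecture. Its failure gives a negative answer to Problem 1.1.

**Theorem 4.4 (Covariances that no GNN generates)** *Let $\Delta\ge3$, and let $\mathcal F$ be the family of all featureless graphs with degrees at most $\Delta$.*

*(a) There is a kernel $C$ with $\lambda(C)>0>\lambda^*(C)$ that equals $-1$ on adjacent nodes and $0$ on distinct non-adjacent nodes.*

*(b) For all $\varepsilon\in(0,1)$ and $M>0$, there is a kernel $C$ with $(1-\varepsilon)I\preceq C\preceq I$ on every graph in $\mathcal F$ and $\lambda^*(C)\le-M$. In particular, every GNN covariance $\widehat C$ satisfies $\|\widehat C-C\|\ge M$.*

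Minor-closed families can be classified completely.

**Theorem 4.5 (Minor-closed families)** *Let $\Delta\ge3$, and let $\mathcal F$ consist of the graphs with degrees at most $\Delta$ in a minor-closed class $\mathcal M$. Every uniformly positive kernel on $\mathcal F$ is generable if and only if $\mathcal M$ excludes some forest.*

## 5 MULTIPLE-LAYER ANALYSIS

The obstruction disappears if the depth may grow with the number of nodes. The next theorem, proved in Appendix F, gives the exact rate. Constants depend on $C$ and $\mathcal F$.

**Theorem 5.1 (Depth)** *Let $C$ be uniformly positive, and consider the graphs in $\mathcal F$ with at most $N$ nodes.*

*(a) A GNN with $O(\log N)$ layers has output law exactly $\mathcal N(0,C)$ on all these graphs.*

*(b) If $\lambda^*(C)<0$, every GNN with covariance $C$ on all these graphs has $\Omega(\log N)$ layers. If $\mathcal F$ is closed under disjoint unions, the same bound holds for every GNN whose output law is within total variation distance $1/2$ of $\mathcal N(0,C)$ on all these graphs.*

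**Remark 5.2** *The proof of (a) shows that $L$ layers approximate $C$ within $e^{-\Omega(L)}$ in spectral norm. The obstruction concerns exact moments, absolute row sums, and the joint law.*

## 6 CONCLUSION

Message passing generates every symmetric local moment of odd order $k\ge3$, including the triangle noise needed by Kanatsoulis & Ribeiro (2024). For covariances, the deciding condition is positivity on unimodular signals, which is strictly stronger than positivity on all finite graphs. Closing the gap costs logarithmic depth.

Our results have three limitations. The kernels in Theorem 4.4 are not explicit. Apart from Theorem 3.1, the constructions use general update functions in (1). Finally, Theorem 4.1 does not decide exact generability when $\lambda^*(C)=0$.

## A LOCAL SUMS OF SQUARES

Let $\mathcal P$ be the convex cone of kernels $\sum_wQ_w$, where $(w,u,v)\mapsto Q_w(u,v)$ is a local tensor and every matrix $Q_w$ is positive semidefinite.

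**Lemma A.1** *A kernel is generable if and only if it belongs to $\mathcal P$. If $Q$ has range $R$, then $2R+1$ layers produce a centered Gaussian signal with covariance $\sum_wQ_w$.*

The necessity is an equivariant form of the covariance decomposition of Kela et al. (2020).

*Proof.* Let $z$ be the output of an $L$-layer GNN, with finite variances. Its Hoeffding decomposition is

$$z_v-\mathbb E z_v=\sum_{U\ne\emptyset}z_{v,U},\qquad z_{v,U}=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\,\mathbb E\big[z_v\mid x_w^{(0)},\,w\in W\big].$$

Here $z_{v,U}=0$ unless $U\subseteq B_L(v)$, and $\mathbb E[z_{u,U}z_{v,U'}]=0$ for $U\neq U'$. Set

$$Q_w(u,v)=\sum_{U\ni w}\frac{\mathbb E[z_{u,U}\,z_{v,U}]}{|U|}.$$

This is a sum of Gram matrices, it is supported on $B_L(w)$, and it is determined by $B_{2L}(w)$. Summing over $w$ gives the covariance.

Conversely, let each node $w$ draw $b_R$ independent standard Gaussians. Assign them to the nodes of $B_R(w)$ in the order of their independent identifiers, obtaining a vector $g_w$. Given the identifiers, $z=\sum_wQ_w^{1/2}g_w$ has law $\mathcal N(0,\sum_wQ_w)$. Each $z_v$ is an invariant function of $B_{2R}(v)$ and its inputs. ∎

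**Lemma A.2** *Every diagonally dominant kernel $A$, meaning $A(u,u)\ge\sum_{v\ne u}|A(u,v)|$ for all $u$, belongs to $\mathcal P$, with $Q$ of the same range.*

*Proof.* With $y_{wv}=e_w+\operatorname{sgn}(A(w,v))e_v$, take

$$Q_w=\Big(A(w,w)-\sum_{v\ne w}|A(w,v)|\Big)e_we_w^T+\frac12\sum_{v\ne w}|A(w,v)|\,y_{wv}y_{wv}^T.\qquad∎$$

## B ODD MOMENTS: PROOF OF THEOREM 3.2

Consider each ordered tuple $\alpha=(v_1,\dots,v_k)$ with $A(\alpha)\neq0$. Independently, draw a Bernoulli($\theta$) variable $\beta_\alpha$ and signs $s_1,\dots,s_k$, uniform subject to $s_1\cdots s_k=1$. Node $v_1$ supplies these variables and indexes its boundedly many tuples by identifiers. Put

$$y_\alpha=\Big(\frac{A(\alpha)}{k!\,\theta}\Big)^{1/k}\beta_\alpha\sum_{i=1}^ks_ie_{v_i}.$$

A monomial in the signs has mean one if its exponents are all even or all odd, and mean zero otherwise. Therefore the odd moments of $y_\alpha$ of order less than $k$ vanish, its covariance is diagonal and $O(\theta^{1-2/k})$, and

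$$\mathbb E[y_\alpha^{\circ k}]=\frac{A(\alpha)}{k!}\sum_{\pi}e_{v_{\pi(1)}}\circ\cdots\circ e_{v_{\pi(k)}},$$

where $\pi$ runs over all permutations. Since $A$ is symmetric, these tensors sum to $A$.

Choose $\theta$ so small that every variance of $\sum_\alpha y_\alpha$ is at most $\varepsilon$. Add independent Gaussian node noise to make each variance exactly $\varepsilon$. Then add an independent Gaussian signal with covariance $C$, using Lemma A.1.

In the $k$-th moment of the total, any term involving several independent summands contains an odd moment of order less than $k$, and so vanishes. The Gaussian summands have zero $k$-th moment. The $k$-th moment is thus $A$. ∎

## C COVARIANCES: PROOF OF THEOREM 4.1

### C.1 THE LOWER BOUND

Let $(G,o,\xi)$ be a unimodular signal and let $\widehat C=\sum_wQ_w\in\mathcal P$. Apply (2) to $h(u,w)=\xi_u(Q_w\xi)_u$. This signed function is integrable, because (2) gives $\mathbb E\sum_{v\in B_n(o)}\xi_v^2\le b_n$. We obtain

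$$\mathbb E[\xi_o(\widehat C\xi)_o]=\mathbb E[\xi^TQ_o\xi]\ge0. \tag{4}$$

For any kernel $A$, (2) also gives

$$\big|\mathbb E[\xi_o(A\xi)_o]\big|\le\mathbb E\sum_v|A(o,v)|\,\frac{\xi_o^2+\xi_v^2}2=\mathbb E\Big[\xi_o^2\sum_v|A(o,v)|\Big]\le\|A\|. \tag{5}$$

By (4), $C-tI$ is not generable for $t>\lambda^*(C)$. By (4) and (5), $\|\widehat C-C\|\ge-\lambda^*(C)$ for every generable $\widehat C$.

### C.2 THE UPPER BOUND

Put $\sigma(A)=\sup\{t:A-tI\in\mathcal P\}$. We show that $\lambda^*(C)\le\sigma(C)$. This completes (a). The upper bound in (b) then follows by taking $t=0$ if $\lambda^*(C)>0$, and $t\uparrow\lambda^*(C)$ otherwise.

**Step 1: a positive functional.** The function $\sigma$ is superadditive and positively homogeneous. It is bounded below by $-\|A\|$, by Lemma A.2, and above by any diagonal entry of $A$. The Hahn–Banach theorem gives a linear functional $\varphi_0\ge\sigma$ on kernels with $\varphi_0(C)=\sigma(C)$. It is nonnegative on $\mathcal P$, and $\varphi_0(I)=1$ since $\sigma(\pm I)=\pm1$.

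Let $\Omega_j$ be the space of isomorphism classes of connected graphs locally in $\mathcal F$ with $j$ ordered roots, with the local topology. The space $\Omega_1$ is compact, and its locally constant functions are the diagonal kernels. On these, $\varphi_0$ is integration against a probability measure $\mu_0$.

**Step 2: moving the root.** Let $P$ move the root by one step of the lazy simple random walk, and set $\nu=\sum_{n\ge0}2^{-n-1}\mu_0P^n$. For $\eta\in(0,1)$ define

$$\varphi(A)=(1-\eta)\varphi_0(A)+\eta\int A(o,o)\,d\nu,\qquad \mu=(1-\eta)\mu_0+\eta\nu.$$

Then $\varphi$ is nonnegative on $\mathcal P$ and is represented by $\mu$ on diagonal kernels. It suffices to prove $\lambda^*(C)\le\varphi(C)$ and let $\eta\to0$.

We have $\eta\nu\le\mu\le2\nu$ and $\nu P\le2\nu$, so $\mu P\le(4/\eta)\mu$. With $c_n=(8\Delta/\eta)^n$, it follows that for $f\ge0$,

$$\int\sum_{v\in B_n(o)}f(G,v)\,d\mu\le(2\Delta)^n\int P^nf\,d\mu\le c_n\int f\,d\mu. \tag{6}$$

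Define $\mu_j$ on $\Omega_j$ by $\int h\,d\mu_j=\int\sum_{v_2,\dots,v_j}h(o,v_2,\dots,v_j)\,d\mu$. Suppose $h\ge0$ vanishes unless all roots are within distance $n$ of the first. Applying (6) to $f(v)=\sum h(v,v_2,\dots,v_j)$ shows that permuting the arguments of $h$ increases its integral by a factor of at most $c_n$. In particular, there is a density $J$ with

$$\int h(v,o)\,d\mu_2=\int h(o,v)J(o,v)\,d\mu_2,\qquad c_n^{-1}\le J(o,v)\le c_n\ \text{ for }v\in B_n(o). \tag{7}$$

**Step 3: a covariance at each root.** For a kernel $A$, both $\operatorname{Diag}(\sum_v|A(\cdot,v)|)\pm A$ are diagonally dominant. Hence $|\varphi(A)|\le\int|A|\,d\mu_2$. Extend $\varphi$ to nonsymmetric local matrices by symmetrization. If a local tensor $h(w,u,v)$ is supported on $u,v\in B_n(w)$, Step 2 gives

$$\Big|\varphi\Big(\sum_wh(w,\cdot,\cdot)\Big)\Big|\le c_n\int|h|\,d\mu_3.$$

Such tensors are dense in $L^1(\mu_3)$ on this support. By $L^1$–$L^\infty$ duality, there is a locally bounded measurable function $\Gamma_o(u,v)$ on $\Omega_3$ such that

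$$\varphi\Big(\sum_wh(w,\cdot,\cdot)\Big)=\int\sum_{u,v}h(o,u,v)\,\Gamma_o(u,v)\,d\mu \tag{8}$$

for all local $h$. We derive three properties, each valid almost everywhere.

First, taking $h(w,u,v)=1_{\{w=u\}}A(u,v)$ gives

$$\varphi(A)=\int\sum_vA(o,v)\Gamma_o(o,v)\,d\mu. \tag{9}$$

Diagonal choices of $A$ show that $\Gamma_o(o,o)=1$.

Second, $\Gamma_o$ is positive semidefinite. It is symmetric by (8). Fix a rooted ball $B$ of radius $n$, a rational vector $y$ on $B$, and a locally constant $f\ge0$. Apply (8) to $h(o,\cdot,\cdot)=f(G,o)\sum_\iota y_\iota y_\iota^T$, where $\iota$ runs over the rooted isomorphisms $B\to B_n(o)$ and $y_\iota=y\circ\iota^{-1}$. The left side is nonnegative, so $\sum_\iota y_\iota^T\Gamma_oy_\iota\ge0$ almost everywhere. This holds simultaneously for the countably many pairs $(B,y)$.

Now fix $(G,o)$ and a rational $y$ supported on $B_m(o)$. By König's lemma, for large $n$ every automorphism of the rooted ball $B_n(o)$ agrees on $B_m(o)$ with an automorphism of $(G,o)$. The latter preserve $\Gamma_o$. All terms of the sum then equal $y^T\Gamma_oy$, which is therefore nonnegative.

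Third, let $h(w,w',u,v)$ be local. Summing out either $w$ or $w'$ gives the same left side in (8). Together with (7), this yields

$$\int h(o,o',u,v)\Gamma_o(u,v)\,d\mu_4=\int h(o',o,u,v)\Gamma_o(u,v)\,d\mu_4=\int h(o,o',u,v)\Gamma_{o'}(u,v)J(o,o')\,d\mu_4.$$

By (6), null sets remain null when the root is moved. Consequently,

$$\Gamma_o=J(o,v)\,\Gamma_v,\qquad \Gamma_o(v,v)=J(o,v). \tag{10}$$

**Step 4: a unimodular signal.** By (10), the covariance depends on the root only through its scale. We remove this dependence with the extension of Maharam (1964). Take $(G,o,t)$ under the infinite measure $\mathfrak m=\mu\otimes t^{-2}dt$ on $t>0$, and attach the matrix $\Lambda=t\Gamma_o$ to $G$. Then $\mathfrak m$ satisfies the mass-transport principle, because (7), (10) and the substitution $t=Jt'$ give

$$\int\sum_vh(v,o,t\Gamma_o)\,d\mathfrak m=\int\sum_vJ(o,v)\,h\Big(o,v,\frac{t\,\Gamma_o}{J(o,v)}\Big)d\mathfrak m=\int\sum_vh(o,v,t\Gamma_o)\,d\mathfrak m.$$

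Fix $\tau>0$ and call $v$ *active* if $1\le\Lambda(v,v)\le e^\tau$. Draw a centered Gaussian signal with covariance $\Lambda$, set it to zero at inactive nodes, and call the result $\xi$. This construction does not refer to the root, so mass transport still holds. Integrating over $t$ and using (7), (9) and (10),

$$\int\xi_o^2\,d\mathfrak m=\tau,\qquad \int\xi_o(C\xi)_o\,d\mathfrak m=\int\sum_vC(o,v)\Gamma_o(o,v)\big(\tau-|\log J(o,v)|\big)_+\,d\mu=\tau\varphi(C)+O(1).$$

Let $r$ be the range of $C$, and let $U$ be the set of nodes within distance $r$ of an active node. Since $\mathfrak m(o\text{ active})=1-e^{-\tau}$, mass transport gives $0<\mathfrak m(o\in U)\le b_r$. Restrict $\mathfrak m$ to $\{o\in U\}$, normalize it, and replace $G$ by the component of $o$ in $G[U]$.

The result is locally in $\mathcal F$. It is unimodular, as one sees by transporting mass only within components of $G[U]$. The $r$-balls of active nodes are unchanged, and so is $\xi_o(C\xi)_o$. After rescaling $\xi$, we obtain $\lambda^*(C)\le\varphi(C)+O(1/\tau)$. Let $\tau\to\infty$. ∎

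## D FILTERS: PROOF OF PROPOSITION 4.2

Suppose $p\ge0$ on $[-\Delta,\Delta]$. By the Markov–Lukács theorem, $p$ is a sum of terms $w(x)h(x)^2$, with $h$ a polynomial and $w\in\{1,\Delta+x,\Delta-x,\Delta^2-x^2\}$. Each $w(S)$ is diagonally dominant, hence generable. Apply the filters $h(S)$ to independent signals with these covariances and add the results.

Conversely, for every $x\in[-\Delta,\Delta]$ the $\Delta$-regular tree carries a nonzero automorphism-invariant Gaussian signal with $S\xi=x\xi$ (Csóka et al., 2015). After normalization it is a unimodular signal, and (4) gives $p(x)\ge0$. ∎

## E PROOFS OF THEOREMS 4.3 AND 4.4

### E.1 FROM BALL FREQUENCIES TO COVARIANCES

The following lemma uses the level-set argument familiar from Cheeger's inequality. We write $D$ for the degree matrix.

**Lemma E.1** *Suppose that a unimodular $(G,o)$ is locally in $\mathcal F$ but not approximable by $\mathcal F$. Then there are $\kappa,\delta>0$ and a diagonal kernel $W$ such that $C=\kappa(D-S)+W$ satisfies $\lambda(C)\ge\delta$ and $\mathbb E[(C\mathbf 1)_o]=-\delta$. In particular, $\lambda^*(C)\le-\delta$.*

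*Proof.* For some $r\ge1$, a hyperplane strictly separates the law of $B_r(o)$ from the ball frequencies of $\mathcal F$. After shifting and scaling, this gives a function $V$ of the $r$-ball and a $\delta>0$ with

$$|V|\le1,\qquad \sum_{v\in H}V_H(v)\ge0\ \text{ for all }H\in\mathcal F,\qquad \mathbb E[V_G(o)]=-3\delta.$$

Fix $H\in\mathcal F$ and a node set $U$, and let $\partial U$ be the set of edges leaving $U$. The values $V_H(v)$ and $V_{H[U]}(v)$ agree when $B_r(v)\subseteq U$, which fails for at most $b_r|\partial U|$ nodes of $U$. Since $H[U]\in\mathcal F$,

$$\sum_{v\in U}V_H(v)\ge-2b_r|\partial U|.$$

For a real vector $y$, integrate this inequality over the sets $U=\{v:y_v^2>t\}$, $t>0$. For any $\kappa>0$,

$$\sum_vV_H(v)y_v^2\ge-2b_r\sum_{uv\in E(H)}|y_u^2-y_v^2|\ge-\kappa\sum_{uv\in E(H)}(y_u-y_v)^2-\frac{b_r^2}{\kappa}\sum_{uv\in E(H)}(y_u+y_v)^2.$$

The first sum on the right is $y^T(D-S)y$, and the second is at most $2\Delta\,y^Ty$. With $\kappa=2\Delta b_r^2/\delta$ and $W=\operatorname{Diag}(V)+2\delta I$, we get $C\succeq\delta I$ on $H$. On the other hand, $(D-S)\mathbf 1=0$, so $\mathbb E[(C\mathbf 1)_o]=-3\delta+2\delta$. ∎

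### E.2 PROOF OF THEOREM 4.3

If (ii) fails, Lemma E.1 and Theorem 4.1 show that (i) fails.

Assume (ii). Let $C$ be a kernel on $\mathcal F[\Sigma]$ and $(G,o,\xi)$ a unimodular signal. Suppose first that $\xi$ takes finitely many values, and regard them as additional features. Then $\xi_o((C-\lambda(C)I)\xi)_o$ is a function of a bounded ball whose average over every finite graph in the family is nonnegative. By (ii), its expectation is nonnegative.

A general $\xi$ is an $L^2$ limit of its node-wise roundings to finitely many values, and the quadratic form is continuous by (5). Thus $\lambda^*(C)=\lambda(C)$, and Theorem 4.1 gives (i). ∎

### E.3 PROOF OF THEOREM 4.4

We use the following result.

**Theorem (Bowen et al., 2024; 2025)** *For some finite $q$, the free group on $s_1,\dots,s_q$ has a conjugation-invariant random subgroup that is not a weak limit of stabilizers of uniformly random points in actions on finite sets.*

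The Schreier graph of this subgroup is unimodular and is not a local limit of finite Schreier graphs. We remove its edge labels by a standard encoding.

Replace each vertex $u$ by a path $p_0(u),\dots,p_{2q+2}(u)$. For $1\le i\le q$, add a node $\ell_i(u)$ adjacent to $p_i(u)$ and $p_{q+i}(us_i)$. Choose the new root uniformly among the $3q+3$ nodes belonging to the old root. The resulting graph $(G,o)$ is simple and has maximum degree three. It is unimodular, as one sees by summing a transport over the nodes belonging to each pair of old vertices.

We claim that it is not approximable by $\mathcal F$. Otherwise, disjoint unions give finite graphs $H_n$ whose ball frequencies converge to those of $(G,o)$. In $H_n$, consider the components of the subgraph induced by the nodes of degree three. Call a component a *site* if it is a path on $2q$ nodes with exactly one end adjacent to a leaf, and number it $p_1,\dots,p_{2q}$ from that end.

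For sites $u,u'$, put $us_i=u'$ if $p_i(u)$ and $p_{q+i}(u')$ have a common neighbor of degree two. Discard conflicting assignments, and extend the resulting partial injections to permutations of the sites. Before the extension, this decoding is local, and on $G$ it recovers the entire Schreier graph. Sites have limiting density $1/(3q+3)$. Hence the decoded finite Schreier graphs converge locally to the original one, a contradiction.

Lemma E.1 now gives a kernel $C$, and $C/\kappa$ proves (a).

For (b), put $\beta=\|C\|$ and

$$C_n=I-\varepsilon\,(I-C/\beta)^{2n}.$$

On finite graphs $0\preceq C\preceq\beta I$, so $(1-\varepsilon)I\preceq C_n\preceq I$. On the $L^2$ space of $(G,o)$, the map $f\mapsto\sum_vC(o,v)f(G,v)$ is bounded and self-adjoint by (2). The spectral measure of the constant function $1$ is a probability measure with mean $-\delta$. Jensen's inequality gives

$$\lambda^*(C_n)\le\mathbb E[(C_n\mathbf 1)_o]\le1-\varepsilon\,(1+\delta/\beta)^{2n},$$

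which is at most $-M$ for large $n$. ∎

## F DEPTH: PROOF OF THEOREM 5.1

Let $r\ge1$ be the range of $C$.

**Upper bound.** Put $\alpha=\lambda(C)/2$, $\beta=\|C\|$ and $\gamma=1-\alpha/\beta<1$. The kernel $Y=I-(C-\alpha I)/\beta$ satisfies $0\preceq Y\preceq\gamma I$. Write $\sqrt{1-y}=1-\sum_{j\ge1}a_jy^j$, where $a_j\ge0$ and $\sum_ja_j=1$. For $d\ge1$ define

$$H_d=\sqrt\beta\,\Big(I-\sum_{j=1}^da_jY^j\Big),\qquad E_d=C-\alpha I-H_d^2.$$

The spectral norm of $E_d$ is at most $2\beta\gamma^d$, and its row $u$ is supported on $B_{2rd}(u)$. By the Cauchy–Schwarz inequality, $\alpha I+E_d$ is diagonally dominant whenever

$$2\beta\gamma^d\sqrt{|B_{2rd}(u)|}\le\alpha\quad\text{for all }u. \tag{11}$$

In that case $C=\sum_w(H_de_w)(H_de_w)^T+(\alpha I+E_d)$ belongs to $\mathcal P$ with range $O(rd)$. On graphs with at most $N$ nodes, (11) holds with $d=O(\log N)$. Apply Lemma A.1 to this subfamily.

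**Lower bound.** Consider an $L$-layer GNN and put $R=\max\{3L,r\}$. Its covariance has range $3L$. If it equals $C$ on all graphs with at most $b_R$ nodes, then it equals $C$ on all of $\mathcal F$, contrary to Theorem 4.1. Hence $N<b_R$, and $L=\Omega(\log N)$.

For the second claim, let $\theta$ be the largest total variation distance between the output law and $\mathcal N(0,C)$ over graphs with at most $b_R$ nodes. Clip the outputs to $[-s,s]$. This gives another $L$-layer GNN, with covariance $\widehat C$.

On these graphs, the entries of $\widehat C$ are within $6s^2\theta$ of the covariances of the clipped Gaussian. Clipping changes a number $g$ by at most $g^2/s$, so those covariances are within $O(1/s)$ of $C$. Since $\|\widehat C-C\|$ is attained on a ball of radius $R$, Theorem 4.1(b) gives

$$|\lambda^*(C)|\le b_R\big(6s^2\theta+O(1/s)\big).$$

Taking $s$ to be a large constant times $b_R$ yields $\theta=\Omega(b_R^{-3})$.

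On some graph with at most $b_R$ nodes, the two laws therefore differ by $\Omega(b_R^{-3})$ on some event. On disjoint copies of this graph, both laws are products. By Chebyshev's inequality, the frequency of the event over $O(b_R^6)$ copies separates them by more than $1/2$ in total variation. The union has $O(b_R^7)$ nodes, so again $L=\Omega(\log N)$. ∎

## G MINOR-CLOSED FAMILIES: PROOF OF THEOREM 4.5

**$\mathcal M$ excludes a forest.** Then it excludes a complete binary tree, say of height $h$. Define the rank of a rooted tree as the largest height of a subdivided complete binary tree in it, directed away from the root.

In a tree of depth at most $n$, the nodes whose subtrees have full rank form a path with at most $n+1$ nodes. The remaining nodes form at most $\Delta(n+1)$ subtrees of smaller rank. By induction, a tree of rank less than $h$ has at most $((\Delta+1)(n+1))^h$ nodes. Applied to breadth-first search trees, this bounds $|B_n(u)|$ by a polynomial in $n$.

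Therefore (11) holds on all of $\mathcal F$ for one fixed $d$, and every uniformly positive kernel is generable.

**$\mathcal M$ contains all forests but not all graphs.** The 3-regular tree is unimodular and locally in $\mathcal F$. Proper minor-closed families of bounded degree are hyperfinite (Benjamini et al., 2010). In particular, there is a $k$ such that every $N$-node graph in $\mathcal F$ splits into components of at most $k$ nodes after at most $N/4$ edges are deleted.

Call a node good if its $k$-ball is that of the 3-regular tree, and let $\zeta$ be the fraction of nodes that are not good. A component containing a good node is a tree. Counting edges gives

$$\tfrac32(1-\zeta)N\le N+\tfrac14N+\Delta\zeta N,$$

so $\zeta\ge1/(4\Delta+6)$. The 3-regular tree is thus not approximable by $\mathcal F$. Lemma E.1 and Theorem 4.1 give a uniformly positive kernel that is not generable.

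**$\mathcal M$ contains all graphs.** Apply Theorems 4.4 and 4.1. ∎
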